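# Spatially "Mt. Fuji" Coupling Has Order-Optimal Decoding Time among Regular LDPC Ensembles over the BEC, with an Extension to BMS Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatially "Mt. Fuji" coupled (SFC) low-density parity-check (LDPC) ensemble is a coupled chain whose sections grow exponentially toward the middle. We compare it with every other way of coupling a regular code, in the limit of infinite length. Fix degrees $3\le l<r$, a binary erasure channel (BEC) at a small distance $\delta$ below the MAP threshold, and a small rate loss $\rho$. Among all unpunctured multi-edge type ensembles with variable degree $l$ and check degrees at most $r$, the least number of belief propagation iterations needed to reach a small fixed bit erasure rate is
$$\Theta\!\left(\frac{\log(2+\delta/\rho)}{(\delta+\rho)^2}\right).$$
A smoothed SFC-LDPC ensemble attains this order, with additional uniform shortening if $\rho>\delta$. For large degrees we prove the same law over binary memoryless symmetric (BMS) channels, where the lower bound assumes that the sockets of each check node come in equivalent pairs. We also prove that every regular protograph which decodes under these channel conditions with a small rate loss has a nested family of sparse cuts.

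**Index Terms.** spatially coupled codes, rate loss, number of iterations, threshold saturation

## I. Introduction

A spatially coupled (SC) LDPC ensemble can be decoded by belief propagation (BP) almost up to the maximum a posteriori (MAP) threshold of its underlying regular ensemble [1], [2]. This gain has two costs. The termination of the chain lowers the rate, and the decoding wave needs many iterations to cross the chain. A longer chain reduces the first cost and raises the second.

Many coupling structures have been proposed against this problem. They include connected chains [3], shortened tail-biting chains [4] and non-uniform coupling windows [5]. Recently, threshold saturation from a bounded shortened region was established for multidimensional lattices [6].

Nakahara, Saito and Matsushima [7] proposed the SFC-LDPC ensemble, whose section length is multiplied by $\alpha>1$ at each step toward the middle. Its rate loss decreases exponentially in the chain length, but its BP threshold falls as $\alpha$ grows. Nakahara and Matsushima [8] analyzed its waterfall and, by tuning $\alpha$, obtained an ensemble that needs fewer iterations than an SC-LDPC ensemble of almost the same rate and length. These studies compare particular constructions. They leave open how well the rate loss, the threshold and the number of iterations can be balanced by an arbitrary construction.

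Two kinds of bounds on the number of iterations are known. The first concerns the wave speed in a uniform chain [9]–[11], which is about proportional to the gap $\delta$ to the MAP threshold. It gives about $1/(\delta\rho)$ iterations at rate loss $\rho$, and does not apply to other structures. The second concerns the gap $g$ to capacity. Khandekar and McEliece [12] conjectured that the number of iterations scales as $1/g$. Sason and Wiechman [13] proved a lower bound of this order over the BEC. Their bound needs variable nodes of degree 2, so it is void for the regular codes considered here.

In this paper we determine the trade-off up to constant factors. It is given by
$$\tau(\delta,\rho)=\frac{\log_2(2+\delta/\rho)}{(\delta+\rho)^2}. \tag{1}$$
All results are for infinite length and small $\delta$ and $\rho$. They cover the BEC for all degrees $3\le l<r$, and BMS channels for large degrees.

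1. Every regular ensemble needs $\Omega(\tau(\delta,\rho))$ iterations (Theorem 1). Over the BEC the graph and the positions of the shortened bits are arbitrary. Over other channels we assume a pairing condition, which the ensembles of [1], [2], [8] satisfy.
2. Threshold saturation forces a spatial structure (Theorem 2). The $N$ variable nodes of any regular protograph that decodes can be ordered so that each initial segment $S$ has a boundary of size $O(\rho N+\delta|S|)$. No pairing is assumed.
3. A smoothed SFC-LDPC ensemble of fixed degrees, uniformly shortened if $\rho>\delta$, needs $O(\tau(\delta,\rho))$ iterations (Theorem 3).

In particular, within this class, a gap to capacity and a rate loss of order $g$ cost $g^{-2+o(1)}$ iterations, not $1/g$ (Corollary 2).

Our potential is the Bethe entropy used in [14], [15]. The proof of Theorem 3 adapts their shift argument and the wave speed bound of [9]. The combination of a potential or area budget with the Cauchy–Schwarz inequality appears in [10], [13]. The new ingredients are two inequalities that do not refer to any geometry. One limits the size of the decoding front (Lemma 2), and the other limits its speed (Lemma 3).

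## II. Preliminary

The variable and check degrees are $l=d_v$ and $r=d_c$, with $3\le l<r$. For integers $i\le j$ we write $[i,j]=\{i,\dots,j\}$.

### A. Densities

A density is a symmetric distribution of log-likelihood ratios. The variable and check node operations are $\circledast$ and $\boxplus$. We write $\mathsf a\preceq\mathsf b$ if $\mathsf b$ is degraded with respect to $\mathsf a$. The perfect and useless densities are $\Delta_\infty$ and $\Delta_0$, and the channel density is $\mathsf c$. Let $H$ be the entropy and $Z$ the Bhattacharyya parameter, and put
$$\xi_k(\mathsf a)=\int\bigl(1-\tanh^{2k}(u/2)\bigr)\,\mathsf a(du),\qquad \gamma_k=\frac1{2k(2k-1)\ln2}\qquad(k\ge1).$$
Then $\sum_k\gamma_k=1$ and $\gamma_1>1/2$. The sequence $\xi_k$ is nondecreasing in $k$, and $\xi_k/k$ is nonincreasing. For an erasure density, every $\xi_k$ is the erasure probability.

We use the following standard facts [16, Ch. 4], [15, Sec. II]. Both operations are bilinear and continuous, and preserve $\preceq$. Monotone sequences of densities converge. The functionals $H,Z,\xi_k$ are continuous and nondecreasing under degradation. The quantity $1-\xi_k$ is multiplicative under $\boxplus$, and
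$$H(\mathsf a)=\sum_k\gamma_k\xi_k(\mathsf a),\qquad \langle\mathsf a,\mathsf b\rangle:=H(\mathsf a\circledast\mathsf b)=\sum_k\gamma_k\xi_k(\mathsf a)\xi_k(\mathsf b). \tag{2}$$
Finally, $Z$ is multiplicative under $\circledast$ and subadditive under $\boxplus$, and
$$\xi_1\le H\le Z\le\sqrt{\xi_1}. \tag{3}$$

### B. $(l,r)$ ensembles with arbitrary coupling

An *$(l,r)$ ensemble* is a multi-edge type ensemble [16, Ch. 7] constructed in the following 3 steps.

1. **Set nodes.** There are finitely many variable types $v$ and check types $f$, with weights $n_v$ and $n_f$, where $\sum_v n_v=1$. The numbers of nodes are proportional to the weights. A variable type has $l$ sockets and a check type has $r$ sockets.
2. **Connect edges.** Each socket has an edge type $e$. The variable sockets and the check sockets of type $e$ have the same total weight $n_e$, and they are matched uniformly at random. Hence $\sum_f n_f=l/r$.
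3. **Shorten dummy nodes.** An arbitrary set of variable types is declared dummy. We put $\mathsf c_v=\Delta_\infty$ for them and $\mathsf c_v=\mathsf c$ for the others. Their total weight is the *dummy fraction*.

If the dummy fraction is $\rho$, the design rate, with every check node counted, is
$$R=1-\frac lr-\frac lr\cdot\frac{\rho}{1-\rho}. \tag{4}$$
Thus a small dummy fraction equals the rate loss up to a constant factor. Check nodes of degree below $r$ are included, because their missing sockets can be filled with dummy nodes. A *protograph* is the case in which all node weights are equal and each edge type is a single edge.

We call an ensemble *paired* if every socket of every check type has a partner. A partner is another socket of the same check type whose edge type is the same, or is equivalent under a symmetry of the ensemble. Partners always receive the same density. Every ensemble in which the check sockets of each position are connected by one random permutation is paired.

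Density evolution (DE) starts from $\mathsf x_e^0=\Delta_0$. The output at a check socket is the $\boxplus$-product of the densities $\mathsf x^t$ at the other sockets, and $\mathsf y_e^t$ is the weighted average of the outputs of type $e$. The output at a variable socket is the $\circledast$-product of $\mathsf c_v$ and the densities $\mathsf y^t$ at the other sockets, and $\mathsf x_e^{t+1}$ is the corresponding average. Put
$$F_v(\mathsf b_1,\dots,\mathsf b_l)=H(\mathsf c_v\circledast\mathsf b_1\circledast\dots\circledast\mathsf b_l),\qquad h^t=\sum_v n_vF_v(\mathsf y^t),$$
where $F_v(\mathsf y^t)$ is evaluated at the inputs of $v$. Then $h^t$ is the average bit entropy after $t$ parallel iterations. Over the BEC it is the bit erasure rate. For a target $\beta\in(0,1/2)$, the *number of iterations* is
$$T=\inf\{t:h^t\le\beta\}.$$

**Remark 1.** A Tanner graph is its own protograph. If its girth exceeds $4t$, then $h^t$ describes BP on that graph exactly. Our lower bound therefore also applies to individual graphs of large girth.

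### C. $(l,r,L,w,\alpha)$ spatially "Mt. Fuji" coupled LDPC ensemble

We use the version with a smoothing parameter $w$, which is mentioned in [8]. The weights below are not normalized.

1. Position $i\in[-L,L]$ has variable nodes of weight $\alpha^{L-|i|}$. A fraction $p\ge0$ of them are dummy.
2. Each socket at position $i$ chooses a check position in $[i,i+w-1]$ uniformly and independently.
3. Each check position in $[-L,L+w-1]$ also receives the sockets that positions $|i|>L$ of weight $\alpha^{L-|i|}$ would send to it. These are grouped into dummy nodes of degree $l$, whose total weight is at most $2w$.
4. At each check position, the sockets are matched at random to check nodes of degree $r$.

This is a paired $(l,r)$ ensemble with one edge type for each check position. For $\alpha=1$ and $p=0$ it has the DE of the smoothed SC-LDPC ensemble of [1].

### D. Channel conditions

Let $\mathsf u^0=\Delta_0,\mathsf u^1=\mathsf c,\mathsf u^2,\dots$ be the variable-to-check densities of the uncoupled regular ensemble, and let $\mathsf x^*$ be their limit. For a density $\mathsf a$ and $\mathsf b=\mathsf a^{\boxplus(r-1)}$, the trial entropy is
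$$\Psi(\mathsf a)=H(\mathsf c\circledast\mathsf b^{\circledast l})+l\Bigl(H(\mathsf a)-\tfrac1rH(\mathsf a^{\boxplus r})-\langle\mathsf a,\mathsf b\rangle\Bigr).$$
We measure the gap to the threshold by $\delta_{\mathsf c}=-\Psi(\mathsf x^*)$. Throughout the paper, one of the following two cases is assumed.

- **Case I.** The degrees $3\le l<r$ are arbitrary, and $\mathsf c=\mathrm{BEC}(\epsilon)$ with $0\le\epsilon^{\rm MAP}-\epsilon\le\epsilon_0(l,r)$, where $\epsilon_0>0$ is sufficiently small. Constants depend only on $(l,r)$.
- **Case II.** For a fixed $\kappa>0$, the channel is any BMS channel with $\kappa\le H(\mathsf c)\le1-\kappa$. The degrees satisfy $l\ge\kappa r$ and $l\ge l_0(\kappa)$, where $l_0$ is sufficiently large. Constants depend only on $\kappa$.

The letter $C$ denotes a constant that may change from line to line.

Over the BEC, $\epsilon^{\rm MAP}$ is the zero of $\Psi(\mathsf x^*)$ in $(\epsilon^{\rm BP},l/r)$. Above $\epsilon^{\rm BP}$, the derivative of $\Psi(\mathsf x^*)$ in $\epsilon$ is the BP EXIT function, which is positive and continuous [17], [1]. Hence
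$$\delta_{\mathsf c}=\Theta(\epsilon^{\rm MAP}-\epsilon)\quad\text{in Case I.} \tag{5}$$
In Case II, $\delta_{\mathsf c}$ is the gap between the capacity and $1-l/r$, up to an exponentially small term (Lemma 2).

### E. Properties of the potential

For the inputs $\underline{\mathsf a}=(\mathsf a_1,\dots,\mathsf a_r)$ of a check node, let $\mathsf o_i$ be the outputs. Let $K^{(k)}$ be a sum of independent Bernoulli variables with means $\xi_k(\mathsf a_1),\dots,\xi_k(\mathsf a_r)$. Using (2), define
$$\begin{aligned}
G&=\sum_iH(\mathsf a_i)-H(\mathsf a_1\boxplus\dots\boxplus\mathsf a_r)=\sum_k\gamma_k\,\mathbb E(K^{(k)}-1)^+,\\
A&=\sum_i\langle\mathsf a_i,\mathsf o_i\rangle=\sum_k\gamma_k\,\mathbb E\bigl[K^{(k)}\mathbf 1\{K^{(k)}\ge2\}\bigr],\\
B&=A-G=\sum_k\gamma_k\Pr[K^{(k)}\ge2],\\
\varphi&=A/l-B,\qquad s=\Pr[K^{(1)}\ge2].
\end{aligned}$$
Note that $s\le B$ and $2B\le A\le rB$. We write $B_f^t,\varphi_f^t,s_f^t$ for the values at the inputs $\mathsf x^t$ of the check type $f$. We write $\varphi(\mathsf a)$, $s(\mathsf a)$ and so on when all inputs equal $\mathsf a$.

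Both $F_v$ and $G$ are affine in each input. Changing input $i$ by $\mathsf d_i$ changes the value by $\langle\mathsf d_i,\mathsf o_i\rangle$, where $\mathsf o_i$ is the output of the node at that socket. When several inputs change, we call the total change minus $\sum_i\langle\mathsf d_i,\mathsf o_i\rangle$ the *remainder*, with the outputs taken before the change.

The remainder is a sum of mixed second differences. These have the form $\langle\mathsf m\circledast\mathsf d_i,\mathsf d_j\rangle$ for $F_v$ and $\langle\mathsf m\boxplus\mathsf d_i,\mathsf d_j\rangle$ for $G$, where $\mathsf m$ is a density. By (2), *the remainder is nonnegative if all inputs are upgraded or all inputs are degraded.*

**Lemma 1.** Start DE from any densities for which $\mathsf x^1_e\preceq\mathsf x^0_e$ for all $e$. Let $D_t^{\rm c}$ be the weighted sum of the check remainders for $\mathsf x^t\to\mathsf x^{t+1}$. Let $D_t^{\rm v}$ be the weighted sum of the variable remainders for $\mathsf y^t\to\mathsf y^{t+1}$. Then $\Phi_t=h^t-\sum_fn_fB_f^t$ satisfies
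$$\Phi_{t+1}-\Phi_t=D_t^{\rm c}+D_t^{\rm v},\qquad D_t^{\rm c},D_t^{\rm v}\ge0, \tag{6}$$
$$\sum_fn_f\varphi_f^t-\Phi_t=\frac1l\sum_en_e\langle\mathsf x_e^t-\mathsf x_e^{t+1},\mathsf y_e^t\rangle\ge0. \tag{7}$$

*Proof.* All densities are upgraded at each step, by monotonicity. Since $B=A-G$,
$$\Phi_t=\sum_vn_vF_v(\mathsf y^t)+\sum_fn_fG_f^t-\sum_en_e\langle\mathsf x_e^t,\mathsf y_e^t\rangle .$$
The linear parts of the changes of the first two sums are $\sum_en_e\langle\mathsf x_e^{t+1},\mathsf y_e^{t+1}-\mathsf y_e^t\rangle$ and $\sum_en_e\langle\mathsf x_e^{t+1}-\mathsf x_e^t,\mathsf y_e^t\rangle$. Together they cancel the change of the third sum, which proves (6). Equation (7) follows from $l\,h^t=\sum_en_e\langle\mathsf x_e^{t+1},\mathsf y_e^t\rangle$ and $\sum_fn_fA_f^t=\sum_en_e\langle\mathsf x_e^t,\mathsf y_e^t\rangle$. ∎

For the uncoupled ensemble, $\Phi_t=\Psi(\mathsf u^t)$ increases from $H(\mathsf c)-l/r$ to $-\delta_{\mathsf c}$. With $\omega_t=H(\mathsf u^t)-H(\mathsf u^{t+1})$, Lemma 1 therefore gives
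$$\delta_{\mathsf c}\le\frac lr-H(\mathsf c),\qquad \frac lr\varphi(\mathsf x^*)=-\delta_{\mathsf c},\qquad \frac lr\varphi(\mathsf u^t)\le-\delta_{\mathsf c}+\omega_t. \tag{8}$$

The next lemma shows that, for small $\delta_{\mathsf c}$, a partly decoded check node has a smaller $\varphi$ than an undecoded one. This holds however unequal its inputs are. The proof is in Appendix A.

**Lemma 2.** Consider $r$-tuples of densities $\mathsf a_i\preceq\mathsf c$, which in Case I are erasure densities. There are a constant $c_1\in(0,1]$ and a set $\mathcal U$ of such tuples with the following properties.

1. If $\underline{\mathsf a}\in\mathcal U$, then $s(\underline{\mathsf a})\ge1/4$, and every tuple $\underline{\mathsf a}'\succeq\underline{\mathsf a}$ satisfies
$$\varphi(\underline{\mathsf a}')-\varphi(\underline{\mathsf a})\ge\frac{c_1}r\sum_i\bigl(H(\mathsf a_i')-H(\mathsf a_i)\bigr).$$
2. If $\underline{\mathsf a}\notin\mathcal U$, then $\varphi(\underline{\mathsf a})\le-c_1B(\underline{\mathsf a})$.
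3. We have $(\mathsf x^*,\dots,\mathsf x^*)\in\mathcal U$ and $H(\mathsf x^*)\ge c_1$. In Case II, also $\delta_{\mathsf c}\ge l/r-H(\mathsf c)-2e^{-\kappa^2r/8}$.

## III. Lower bound on the number of iterations

**Theorem 1.** In Cases I and II there is a constant $c_0>0$ with the following property. Let $\delta\ge\max\{\delta_{\mathsf c},0\}$, $\rho>0$, $\delta+\rho\le c_0$ and $\beta\le c_0$. Consider any $(l,r)$ ensemble with dummy fraction at most $\rho$. If the channel is a BEC, or if the ensemble is paired, then
$$T\ge c_0\,\tau(\delta,\rho).$$

### A. Size of the decoding front

In this section and the next, we start DE from $\mathsf x_e^0=\mathsf x^*$ instead of $\Delta_0$. This can only decrease $h^t$. If $\rho_e$ is the fraction of the edges of type $e$ that are attached to dummy nodes, then
$$\mathsf x_e^1=(1-\rho_e)\mathsf x^*+\rho_e\Delta_\infty\preceq\mathsf x^0_e .$$
Hence Lemmas 1 and 2 apply.

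The dummy nodes lower $h^0$ by at most $\rho$. Therefore $\Phi_0\ge\Psi(\mathsf x^*)-\rho=\sum_fn_f\varphi(\mathsf x^*)-\rho$. Put $\mathcal D_t=\Phi_t-\Phi_0$. By Lemma 1,
$$0\le\mathcal D_t\le\rho+\sum_fn_f\bigl(\varphi_f^t-\varphi(\mathsf x^*)\bigr). \tag{9}$$

Let $\chi(s)$ be $1$ for $s\le1/16$, $0$ for $s\ge1/8$, and linear in between. We define the decoded volume and the size of the front by
$$V_t=\sum_fn_f\,\chi(s_f^t),\qquad I_t=\sum_fn_f\,\mathbf 1\{1/32<s_f^t<1/4\}.$$
The sequence $V_t$ is nondecreasing, and $V_0=0$.

Put $\delta'=\delta r/l\ge-\varphi(\mathsf x^*)$, and take $c_0$ so small that $\delta'\le c_1/64$. By Lemma 2, the bracket in (9) is nonpositive if the inputs of $f$ lie in $\mathcal U$. Otherwise it is at most $\delta'-c_1s_f^t$. Check types in the front lie outside $\mathcal U$. Consequently,
$$\mathcal D_t+\frac{c_1}{64}I_t\le Q_t:=\rho+\delta'V_t. \tag{10}$$

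### B. Speed of the decoding front

The next lemma says that fast progress consumes potential. The proof is in Appendix B.

**Lemma 3.** Let $\sigma_f^t=\min\{s_f^t,1/4\}-\min\{s_f^{t+1},1/4\}$. If the channel is a BEC, or if the ensemble is paired, then
$$\sum_{m<t}\sum_fn_f(\sigma_f^m)^2\le C(\rho+\mathcal D_t).$$

*Proof of Theorem 1.* Suppose that $\chi(s_f)$ increases between times $m$ and $m+1$. Then $s_f^m>1/16$ and $s_f^{m+1}<1/8$, and the increase is at most $16\sigma_f^m$. If $f$ is not in the front at time $m+1$, then $\sigma_f^m\ge1/32$, so the increase is at most $1024(\sigma_f^m)^2$.

We sum over $f$ and over $m\in[t',t-1]$, and apply the Cauchy–Schwarz inequality to the terms in the front. Lemma 3, (10) and the monotonicity of $Q_t$ give
$$V_t-V_{t'}\le C\Bigl(Q_t\sum_{m=t'+1}^tI_m\Bigr)^{1/2}+CQ_t\le C_2\,Q_t\sqrt{t-t'}\qquad(t'<t) \tag{11}$$
for a constant $C_2$.

We may assume that $T$ is finite. Since $\Phi_T\ge\Phi_0\ge-\delta-\rho$,
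$$\sum_fn_fs_f^T\le\sum_fn_fB_f^T\le\beta+\delta+\rho .$$
For small $c_0$, Markov's inequality gives $V_T\ge l/(2r)$. Hence $\delta/2\le Q_T\le\delta+\rho$. Taking $t'=0$ and $t=T$ in (11), we obtain
$$T\ge\Bigl(\frac{l}{2rC_2}\Bigr)^2\frac1{(\delta+\rho)^2}.$$
This proves the theorem if $\delta\le8\rho$.

If $\delta>8\rho$, put $k=\lfloor(2C_2\delta')^{-2}\rfloor$, which is positive for small $c_0$. Multiplying (11) by $\delta'$ gives $Q_{t+k}-Q_t\le Q_{t+k}/2$. Thus $Q_t$ at most doubles in $k$ iterations. It must grow from $\rho$ to at least $\delta/2$, so
$$T\ge k\bigl(\log_2(\delta/\rho)-2\bigr)\ge\frac k4\log_2(2+\delta/\rho).$$
This is at least $c_0\tau(\delta,\rho)$ for small $c_0$. ∎

## IV. Shape of a protograph that saturates the threshold

A spatial structure is known to be sufficient for threshold saturation. Inequality (9) shows that, for regular protographs, it is also necessary.

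**Theorem 2.** In Cases I and II there are $\delta_0>0$ and $C_3$, which may also depend on the degrees, with the following property. Let $\max\{\delta_{\mathsf c},0\}\le\delta\le\delta_0$. Suppose that an $(l,r)$ protograph has $N$ variable nodes, at most $\rho N$ of them dummy, and that $h^t\to0$. Then its variable nodes can be ordered so that, for every initial segment $S$, at most
$$C_3\,(\rho N+\delta|S|)$$
check nodes have neighbors both inside and outside $S$.

*Proof.* In this proof constants may depend on the degrees. Fix a small constant $\eta>0$. At time $t$, call a check node

- *full* if its inputs satisfy $\sum_i\bigl(H(\mathsf x^*)-H(\mathsf x_i^t)\bigr)\le\eta$,
- *empty* if $B_f^t\le\eta$,
- *active* otherwise.

A full node has $s\ge1/4-2\eta$, so it is not empty. All check nodes are full at time $0$, and an empty node stays empty. Let $m_t$ be the number of empty nodes.

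By Lemma 2, for small $\delta_0$, the bracket in (9) is at most $\delta r/l$ for an empty node, nonpositive for a full node, and at most $-c_1\eta/r$ for an active node. Hence
$$N\mathcal D_t+\#\{\text{active nodes at time }t\}\le C(\rho N+\delta m_t). \tag{12}$$
We need two observations.

(a) *A check node that is empty at time $t$ has no common neighbor with one that is full at time $t+1$.* The value $\langle\mathsf x_e^{t+1},\mathsf y_e^t\rangle$ is the same on all edges of a variable node. On an edge to the empty node it is at most $A_f^t\le r\eta$. On an edge to the full node, (2) shows that it is at least
$$\langle\mathsf x^*,(\mathsf x^*)^{\boxplus(r-1)}\rangle-\eta\ge H(\mathsf x^*)^2-\eta\ge c_1^2-\eta .$$
These bounds are incompatible for small $\eta$.

(b) *A check node that is full at time $t$ and empty at time $t+1$ has a remainder of at least $1/C$.* By (3), all its inputs have $\xi_1\ge c_1^2-2\eta$ at time $t$. At time $t+1$, at most one has $\xi_1>\sqrt\eta$. So $\xi_1$ drops by at least $c_1^2/2$ at two inputs. Their mixed second difference is at least $\gamma_1(c_1^2/2)^2(1-H(\mathsf c))^{r-2}$.

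Let $\mathcal F_t$ be the set of check nodes that are neither empty at time $t$ nor full at time $t+1$. Each of them is active at one of these two times, or is as in (b). By (12), $|\mathcal F_t|\le C(\rho N+\delta m_{t+1})$. Since $m_{t+1}\le m_t+|\mathcal F_t|$, for small $\delta_0$ we obtain
$$|\mathcal F_t|+|\mathcal F_{t+1}|\le C(\rho N+\delta m_t). \tag{13}$$

Because $\sum_fn_fA_f^{t+1}\le l\,h^t\to0$, every check node eventually becomes empty. Order the variable nodes by the first time at which they have an empty neighbor. Let $S$ be an initial segment whose last node has time $t+1$.

The set $S$ contains all neighbors of the check nodes that are empty at time $t$, so $m_t\le l|S|$. A check node with neighbors inside and outside $S$ is therefore not empty at time $t$. By (a), it is not full at time $t+2$. It thus belongs to $\mathcal F_t\cup\mathcal F_{t+1}$, and (13) completes the proof. ∎

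**Remark 2.** Taking $|S|=\lfloor N/2\rfloor$ shows that protographs with edge expansion bounded away from zero cannot have both $\delta\to0$ and $\rho\to0$. The theorem also suggests the best profile. It bounds the cross-section by a constant times the seed size plus $\delta$ times the volume already passed. A profile that meets this bound grows exponentially, as the SFC-LDPC ensemble does.

## V. Code construction

### A. An SFC-LDPC ensemble that attains the bound

**Theorem 3.** In Cases I and II, let $\delta=\delta_{\mathsf c}\ge0$, $\rho>0$ and $\delta+\rho\le c_1(2r^2)^{-4}$. Choose
$$w=\Bigl\lceil\frac{16\,r}{c_1^2(\delta+\rho)}\Bigr\rceil,\qquad \alpha=1+\frac1{w^2},\qquad L=w^2\Bigl\lceil\log_2\Bigl(2+\frac4{w\rho}\Bigr)\Bigr\rceil .$$
Let $p=0$ if $\rho\le\delta$, and $p=\rho/2$ otherwise. Then the $(l,r,L,w,\alpha)$ SFC-LDPC ensemble has dummy fraction at most $\rho$, and
$$T\le L+\lceil\log_2\log_2(1/\beta)\rceil,\qquad L\le Cr^2\,\tau(\delta,\rho).$$

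For the proof we use a slope that rises forever. Put $\mathsf c'=(1-p)\mathsf c+p\Delta_\infty$, and let $\pi_k\propto\alpha^{-k}$ be a probability distribution on $[0,w-1]$. For a profile $(\mathsf x_i)_{i\in\mathbb Z}$, define
$$\mathsf z_i=\sum_{k=0}^{w-1}\pi_k\mathsf x_{i-k},\quad \mathsf y_i=\mathsf z_i^{\boxplus(r-1)},\quad \bar{\mathsf y}_i=\frac1w\sum_{k=0}^{w-1}\mathsf y_{i+k},\quad \mathsf x_i^+=\mathsf c'\circledast\bar{\mathsf y}_i^{\circledast(l-1)}. \tag{14}$$
Let $\mathsf x_i^t=\Delta_\infty$ for $i<0$. For $i\ge0$, let $\mathsf x_i^1=\mathsf c'$ and $\mathsf x_i^{t+1}=(\mathsf x^t)_i^+$. By induction,
$$\mathsf x_i^{t+1}\preceq\mathsf x_i^t\preceq\mathsf x_{i+1}^t\preceq(1-p)\mathsf u^t+p\Delta_\infty . \tag{15}$$
Write $H_i^t=H(\mathsf x_i^t)$. The following lemma is proved in Appendix C.

**Lemma 4.** For $t\ge1$ and $j\ge w$,
$$-\frac{\varphi(\mathsf x_j^t)}r\le\frac1w\sum_{i=0}^j\bigl(H_i^t-H_i^{t+1}\bigr)+H_{j+w}^t-H_{j-w}^{t+1}+\frac2w .$$

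*Proof of Theorem 3.* The bound on $L$ follows from its definition. Since $\alpha^{w^2}\ge2$, the positions in $[-L,L]$ have total weight at least $w^2(\alpha^L-1)\ge4w/\rho$. The dummy fraction is therefore at most $p+\rho/2\le\rho$.

*Step 1: comparison with the slope.* A check position of the SFC-LDPC ensemble weights the variable position $i$ in proportion to $\alpha^{-|i|}$, whereas (14) uses $\alpha^i$. The ratio $\alpha^{-|i|}/\alpha^i$ is nonincreasing, so the first distribution is stochastically smaller than the second. By (15) and induction, the density leaving position $i$ at time $t$ is $\preceq\mathsf x_{L+i}^t$. By the reflection symmetry of the ensemble, all these densities are $\preceq\mathsf x_L^t$.

*Step 2: the wave reaches the summit in $L$ iterations.* Put $s_1=(2r^2)^{-4}$, and suppose that $s(\mathsf x_L^L)>s_1$. Then $s(\mathsf x_j^t)>s_1$ for all $j\ge L$ and $t\in[1,L]$.

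If the constant tuple of $\mathsf x_j^t$ lies outside $\mathcal U$, then $\varphi(\mathsf x_j^t)\le-c_1s_1\le-(\delta+p)$. If it lies in $\mathcal U$, then Lemma 2, (15) and (8) give
$$\varphi(\mathsf x_j^t)\le\varphi(\mathsf u^t)-c_1pH(\mathsf u^t)\le-\delta-c_1^2p+r\omega_t .$$
Since $\delta+p\ge(\delta+\rho)/2$, in both cases
$$-\varphi(\mathsf x_j^t)/r\ge8/w-\omega_t .$$

We average Lemma 4 over $j\in[L+1,2L]$ and sum over $t\in[1,L]$. Split
$$H_{j+w}^t-H_{j-w}^{t+1}=(H_{j+w}^t-H_{j-w}^t)+(H_{j-w}^t-H_{j-w}^{t+1}).$$
The first part has average at most $2w/L\le2/w$. The second part has sum at most $1$, and $\sum_t\omega_t\le1$. Hence
$$\frac{8L}w-1\le\frac{2L+1}w+\frac{2L}w+1+\frac{2L}w .$$
This is impossible, because $L\ge w^2$ and $w\ge2$. Therefore $s(\mathsf x_L^L)\le s_1$.

*Step 3: final convergence.* Let $b_t$ be the largest Bhattacharyya parameter of a variable-to-check density in the SFC-LDPC ensemble. Since $s(\mathsf a)\ge\xi_1(\mathsf a)^2$, the first two steps and (3) give $b_L\le1/(2r^2)$. Since $l\ge3$, we have $b_{t+1}\le(rb_t)^2$. It follows that $h^{L+k}\le r\,b_{L+k}\le2^{-2^k}$. ∎

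### B. The optimal trade-off

In the following, $\beta$ is a fixed, sufficiently small constant. Multiplying $\delta$ or $\rho$ by a constant changes $\tau$ by at most a constant factor. Theorems 1 and 3, with (4) and (5), therefore give our main conclusion.

**Corollary 1.** Fix $3\le l<r$. Over $\mathrm{BEC}(\epsilon)$, with $\epsilon^{\rm MAP}-\epsilon\ge0$ and $\rho>0$ sufficiently small, the least $T$ among all $(l,r)$ ensembles of design rate at least $1-l/r-\rho$ is
$$\Theta\bigl(\tau(\epsilon^{\rm MAP}-\epsilon,\rho)\bigr).$$
In Case II with fixed degrees, and with $\delta_{\mathsf c}\ge0$ and $\rho>0$ sufficiently small, the least $T$ among paired ensembles of such a rate is $\Theta(\tau(\delta_{\mathsf c},\rho))$. In both cases the construction of Theorem 3 attains this order.

**Remark 3.** The uniform chain ($\alpha=1$, $p=0$) has a rate loss of order $w/L$. Information from its ends advances at most $w$ positions per iteration, so it needs $\Omega(1/\rho)$ iterations. At a fixed gap $\delta>0$, the exponential profile reduces this to $O(\log(1/\rho))$.

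In Case II the constant of Theorem 1 does not depend on the degrees. This gives a statement about capacity.

**Corollary 2.** Fix a rational $R_0\in(0,1)$, and consider a BMS channel of capacity $R_0+g$ with $g>0$ small. Consider all $(l,r)$ ensembles with $1-l/r=R_0$, $l\ge l_0(R_0)$ and design rate at least $R_0-g$. If the channel is not a BEC, consider only the paired ones. Then the least $T$ satisfies
$$\frac1{Cg^2}\le T\le\frac{C\log^2(1/g)}{g^2},$$
where $C$ depends only on $R_0$ and $\beta$.

*Proof.* Case II holds with $\kappa=\frac12\min\{R_0,1-R_0\}$. By (8), $\delta_{\mathsf c}\le g$. By (4), the dummy fraction is at most $g/\kappa$. Theorem 1 gives the lower bound. For the upper bound, Lemma 2 allows a choice of $r=O(\log(1/g))$ with $\delta_{\mathsf c}\ge g/2$. Apply Theorem 3 with $\rho=g/2$. ∎

## VI. Conclusion

We determined, up to constant factors, how many BP iterations a regular LDPC ensemble needs near its MAP threshold over the BEC at a given rate loss. A smoothed "Mt. Fuji" profile attains this number, and no other coupling graph or shortening pattern improves its order. For large degrees the same law holds over BMS channels among paired ensembles.

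The results count parallel iterations at infinite length. They do not bound the number of operations of a windowed decoder, and they do not cover puncturing or irregular variable degrees. We do not know whether the pairing condition can be removed from Theorem 1 for channels other than the BEC.

## Appendix A: Proof of Lemma 2

Let $K$ be a sum of independent Bernoulli variables with means $x_1,\dots,x_r$, and let $K_i$ be the sum without the $i$th term. Then
$$\frac{\partial}{\partial x_i}\mathbb E\bigl[(K-l)\mathbf 1\{K\ge2\}\bigr]=\Pr[K_i\ge2]-(l-2)\Pr[K_i=1], \tag{16}$$
$$\Pr[K\le1]\le2\,\mathbb E\,2^{-K}\le2e^{-\mathbb EK/2}. \tag{17}$$
Note that $l\varphi=\sum_k\gamma_k\mathbb E[(K^{(k)}-l)\mathbf 1\{K^{(k)}\ge2\}]$.

**Case I.** All $K^{(k)}$ have the same law, and $B=s$. For a small constant $\eta>0$, let $\mathcal U$ be the set of tuples for which
$$\Pr[K_i\ge2]>(l-2+\eta)\Pr[K_i=1]\quad\text{for all }i. \tag{18}$$

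Let $e_j$ be the elementary symmetric polynomials in the odds $x_m/(1-x_m)$, $m\ne i$. The ratio of the two probabilities in (18) is $\sum_{j\ge2}e_j/e_1$. Each $e_j/e_1$ is nondecreasing in each variable, because $e_1e_{j-1}\ge e_j$ holds for the remaining variables. Hence $\mathcal U$ is closed under degradation.

Exposing the Bernoulli variables up to the first success shows that $\Pr[K_i\ge2]\le\Pr[K_i\ge1]^2$. On $\mathcal U$ we also have $\Pr[K_i\ge1]<2\Pr[K_i\ge2]$. Thus $s\ge\Pr[K_i\ge2]\ge1/4$. By (18), the derivative (16) is then at least $\eta/(4(l-2+\eta))$. Integrating from $\underline{\mathsf a}$ to $\underline{\mathsf a}'$ proves property 1.

Outside $\mathcal U$, some $i$ satisfies $\Pr[K_i\ge2]\le\theta\Pr[K_i\ge1]$, where $\theta=(l-2+\eta)/(l-1+\eta)$. A sum of independent Bernoulli variables has a log-concave distribution, and hence a log-concave tail. So $\Pr[K_i\ge j+1]\le\theta\Pr[K_i\ge j]$ for all $j\ge1$. Conditioning on the $i$th term gives $\Pr[K\ge j+1]\le\theta\Pr[K\ge j]$ for all $j\ge2$. Therefore
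$$l\varphi=\sum_{j=3}^r\Pr[K\ge j]-(l-2)s\le\bigl[(l-2+\eta)(1-\theta^{r-2})-(l-2)\bigr]s .$$
The bracket is negative at $\eta=0$, and hence for small $\eta>0$. This proves property 2.

As $\epsilon\to\epsilon^{\rm MAP}$, both $H(\mathsf x^*)$ and $s(\mathsf x^*)$ stay bounded away from zero, while $\varphi(\mathsf x^*)\to0$. For small $\epsilon_0$, property 2 therefore implies property 3.

**Case II.** Put $\lambda_k=\mathbb EK^{(k)}$ and $\mathcal U=\{\lambda_1\ge\sqrt l\}$. This set is closed under degradation, and on it $\lambda_k\ge\sqrt l$ for all $k$. For large $l$, (17) gives $s\ge1/4$ and shows that (16) is at least
$$1-2(l-1)e^{-(\sqrt l-1)/2}\ge1/2$$
for every $k$. Integration and (2) give property 1.

Outside $\mathcal U$, let $k_0\le\infty$ be the least $k$ with $\lambda_k\ge4$. For $k<k_0$, exposing the variables up to the second success gives
$$\mathbb E[K^{(k)}\mid K^{(k)}\ge2]\le2+\lambda_k\le6.$$
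These indices contribute at most $6B$ to $A$.

Suppose that $k_0<\infty$. For $k\ge k_0$, (17) gives $\Pr[K^{(k)}\ge2]\ge1/2$, so $B\ge1/(Ck_0)$. Moreover $\lambda_{k_0}\le\sqrt l$. For $k_0=1$ this is the assumption, and otherwise $\lambda_{k_0}\le2\lambda_{k_0-1}<8$. Splitting the following sum at $k=rk_0$, we obtain
$$\sum_{k\ge k_0}\gamma_k\lambda_k\le\sum_{k\ge k_0}\gamma_k\min\Bigl\{r,\frac{k\sqrt l}{k_0}\Bigr\}\le\frac{C\sqrt l\,\ln r}{k_0}.$$
In all cases $A\le C\sqrt l\,(\ln r)B$. Since $r\le l/\kappa$, this is at most $lB/2$ for large $l$, which proves property 2.

For property 3, suppose that $H(\mathsf u^t)\ge\kappa/2$. Then $\xi_1(\mathsf u^t)\ge\kappa^2/4$ by (3). So $\mathsf b=(\mathsf u^t)^{\boxplus(r-1)}$ satisfies $1-H(\mathsf b)\le(1-\kappa^2/4)^{r-1}$. By (2), each $\circledast$-product with $\mathsf b$ lowers the entropy by at most $1-H(\mathsf b)$. For large $l$ we conclude that
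$$H(\mathsf u^{t+1})\ge\kappa-l(1-\kappa^2/4)^{r-1}\ge\kappa/2 .$$
By induction $H(\mathsf x^*)\ge\kappa/2$, and $\lambda_1\ge\kappa^2r/4\ge\sqrt l$ at $\mathsf x^*$. Finally, $\delta_{\mathsf c}\ge\frac lrB(\mathsf x^*)-H(\mathsf c)$, and (17) gives the stated bound. ∎

## Appendix B: Proof of Lemma 3

A remainder vanishes when only one input of a node changes. In an unpaired ensemble, a single step can therefore make progress at no cost. We control this with a quadratic quantity that contracts in each iteration, apart from a multiple of the remainders.

**Step 1: an inequality for products.** This is an approximate form of Bessel's inequality. Let $0\le q_i\le p_i\le1$, with $p_i>0$. The case $p_i=0$ follows by continuity. Put
$$\Pi=\prod_ip_i,\qquad P_i=\prod_{j\ne i}p_j,\qquad P_i'=\prod_{j\ne i}q_j,\qquad W=\sum_j(p_j-q_j)^2P_j'(1-P_j).$$
Let $J$ be a sum of independent Bernoulli variables with means $\theta_i=1-q_i/p_i$. We claim that
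$$\sum_i(P_i-P_i')^2p_i(1-p_i)\le W+4\Pi\Pr[J\ge2], \tag{19}$$
$$\sum_i(P_i-P_i')^2q_i(1-q_i)\le W+6\Pi\,\mathbb E(J-1)^+. \tag{20}$$

Let $\mu_j$ be the probability that $j$ is the only success. Let $X_i=\sum_{j\ne i}\mu_j+\Pr[J\ge2]$ be the probability of a success other than $i$. Then $P_i-P_i'=\Pi X_i/p_i$ and $\Pi\mu_j=(p_j-q_j)P_j'$. For $j\ne k$, the product $\mu_j\mu_k$ is at most the probability that the successes are exactly $j$ and $k$. Hence
$$X_i^2\le\Bigl(\sum_{j\ne i}\mu_j\Bigr)^2+2\Pr[J\ge2]\le\sum_{j\ne i}\mu_j^2+4\Pr[J\ge2].$$
With $o_i=1/p_i-1$, the left side of (19) is $\Pi^2\sum_io_iX_i^2$. Now (19) follows from
$$\sum_{i\ne j}o_i\le\frac1{P_j}-1,\qquad \Pi\sum_io_i\le1,\qquad P_j'\le P_j .$$
For (20), use $q_i(1-q_i)\le p_i(1-p_i)+p_i^2\theta_i$. The additional term is
$$\Pi^2\sum_i\theta_iX_i^2\le\Pi\,\mathbb E[J\mathbf 1\{J\ge2\}]\le2\Pi\,\mathbb E(J-1)^+ .$$

**Step 2: one check node.** Let $x_i\ge x_i'$ be the values of $\xi_1$ at the inputs of $f$ at times $t$ and $t+1$. Let $y_i\ge y_i'$ be its values at the outputs. Couple the Bernoulli variables of means $x_i$ and $x_i'$ monotonically, independently for different $i$, and let $K\ge K'$ be their sums. Put
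$$d_f=\Pr[K\ge2,K'=0],$$
$$\mathrm{In}_f=\sum_i(x_i-x_i')^2y_i(1-y_i),\qquad \mathrm{Out}_f=\sum_i(y_i-y_i')^2x_i'(1-x_i').$$
The term $k=1$ of the remainder of $G$ is $\gamma_1d_f$, and the other terms are nonnegative. So $\sum_fn_fd_f\le2D_t^{\rm c}$. Over the BEC this sum equals $D_t^{\rm c}$. Applying (19) with $p_i=1-x_i'$ and $q_i=1-x_i$ gives
$$\mathrm{Out}_f\le\mathrm{In}_f+4d_f. \tag{21}$$

Next,
$$s_f^t-s_f^{t+1}=\Pr[K\ge2,K'\le1]=d_f+\sum_ix_i'(y_i-y_i').$$
If $\sigma_f^t>0$, then $s_f^{t+1}<1/4$, so $\sum_ix_i'\le2$ by (17). Also $x_i'\le H(\mathsf c)$. The Cauchy–Schwarz inequality and (21) give
$$(\sigma_f^t)^2\le2d_f+\frac4{1-H(\mathsf c)}\mathrm{Out}_f\le C(d_f+\mathrm{In}_f). \tag{22}$$

**Step 3: paired ensembles.** If $i'$ is a partner of $i$, the $i$th term of $\mathrm{In}_f$ is at most
$$(x_i-x_i')(x_{i'}-x_{i'}')\prod_{j\ne i,i'}(1-x_j).$$
This is the probability that $K'=0$ and that the successes of $K$ are exactly $i$ and $i'$. Each unordered pair occurs at most twice, so $\mathrm{In}_f\le2d_f$. The lemma follows from (22) and (6).

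**Step 4: arbitrary ensembles over the BEC.** We identify densities with erasure probabilities and put
$$E_t=\sum_en_e(x_e^t-x_e^{t+1})^2\,y_e^t(1-y_e^t),\qquad E_t'=\sum_en_e(y_e^t-y_e^{t+1})^2\,x_e^{t+1}(1-x_e^{t+1}).$$
The value on an edge type is an average of outputs. Since $u^2$ is convex and $u(1-u)$ is concave, (21) gives
$$E_t'\le\sum_fn_f\mathrm{Out}_f\le\sum_fn_f\mathrm{In}_f+4D_t^{\rm c},\qquad \sum_fn_f\mathrm{In}_f\le E_t. \tag{23}$$

At a variable type that is not dummy, let $p_i$ and $q_i$ be the inputs at times $t$ and $t+1$. The outputs are $\epsilon P_i$ and $\epsilon P_i'$, and the remainder is $\epsilon\Pi\,\mathbb E(J-1)^+$. We multiply (20) by $\epsilon^2$ and use
$$\epsilon^2P_j'(1-P_j)\le\epsilon\cdot\epsilon P_j(1-\epsilon P_j).$$
A dummy type has zero outputs and contributes zero to both sides. Summing over all variable types, and using convexity and concavity as before, we obtain
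$$E_{t+1}\le\epsilon E_t'+6D_t^{\rm v}\le\epsilon E_t+6(D_t^{\rm c}+D_t^{\rm v}).$$

Initially $x_e^0-x_e^1=\rho_ex^*$ and $\sum_en_e\rho_e\le l\rho$. Thus $E_0\le l\rho\,x^*(1-x^*)^{r-1}\le\rho$. It follows that
$$\sum_{m<t}E_m\le\frac{\rho+6\mathcal D_t}{1-\epsilon}.$$
Together with (22) and (23), this proves the lemma. ∎

## Appendix C: Proof of Lemma 4

Put $\mathsf a=\mathsf x_j^t$ and $\mathsf b=\mathsf a^{\boxplus(r-1)}$. Apply (14), for all $i\in\mathbb Z$, to the truncated profile $\mathsf x_i=\mathsf x^t_{\min\{i,j\}}$. All resulting sequences are monotone in $i$ and equal $\Delta_\infty$ far to the left. Far to the right, $\mathsf z_i=\mathsf a$ and $\mathsf y_i=\bar{\mathsf y}_i=\mathsf b$.

Let $\bar F(\mathsf y)=\frac1lH(\mathsf c'\circledast\mathsf y^{\circledast l})$ and $\bar G(\mathsf z)=\frac1rG(\mathsf z)$. By telescoping and the nonnegativity of the remainders,
$$\bar F(\mathsf b)\ge\sum_i\langle\mathsf x_i^+,\bar{\mathsf y}_{i+1}-\bar{\mathsf y}_i\rangle,$$
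$$\bar G(\mathsf a)\ge\sum_i\langle\mathsf z_{i+1}-\mathsf z_i,\mathsf y_i\rangle=\langle\mathsf a,\mathsf b\rangle-\sum_i\langle\mathsf z_{i+1},\mathsf y_{i+1}-\mathsf y_i\rangle .$$

We have $\pi_k\ge\alpha^{-w}/w\ge(1-1/w)/w$. The mixtures $\mathsf z_{i+1}$ and $\frac1w\sum_{k=0}^{w-1}\mathsf x_{i-k}$ therefore share a mass of at least $1-2/w$. By (2),
$$\sum_i\langle\mathsf z_{i+1},\mathsf y_{i+1}-\mathsf y_i\rangle\le\sum_i\Bigl\langle\frac1w\sum_{k=0}^{w-1}\mathsf x_{i-k},\mathsf y_{i+1}-\mathsf y_i\Bigr\rangle+\frac2w=\sum_i\langle\mathsf x_i,\bar{\mathsf y}_{i+1}-\bar{\mathsf y}_i\rangle+\frac2w .$$
Combining the three displays,
$$\langle\mathsf a,\mathsf b\rangle-\bar G(\mathsf a)-\bar F(\mathsf b)\le\sum_i\langle\mathsf x_i-\mathsf x_i^+,\bar{\mathsf y}_{i+1}-\bar{\mathsf y}_i\rangle+\frac2w. \tag{24}$$

We divide the sum into three ranges.

- For $i<0$, the terms are nonpositive because $\mathsf x_i=\Delta_\infty$.
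- For $i\in[0,j-w]$, the truncation has no effect, so $\mathsf x_i^+=\mathsf x_i^{t+1}$. Since $\bar{\mathsf y}_{i+1}-\bar{\mathsf y}_i=(\mathsf y_{i+w}-\mathsf y_i)/w$, the term is at most $(H_i^t-H_i^{t+1})/w$.
- For $i>j-w$, we have $\mathsf x_i\preceq\mathsf a$ and $\mathsf x_i^+\succeq\mathsf x_{j-w}^{t+1}$. These terms sum to at most $H_j^t-H_{j-w}^{t+1}$.

Finally,
$$-\frac{\varphi(\mathsf a)}r=\langle\mathsf a,\mathsf b\rangle-\bar G(\mathsf a)-\frac1l\langle\mathsf a,\mathsf b\rangle .$$
The density $\mathsf x_{j+w}^{t+1}$ depends only on positions beyond $j$. Hence $\mathsf c'\circledast\mathsf b^{\circledast(l-1)}\preceq\mathsf x_{j+w}^{t+1}\preceq\mathsf x_{j+w}^t$, which gives
$$\bar F(\mathsf b)\le\frac1l\langle\mathsf a,\mathsf b\rangle+H_{j+w}^t-H_j^t .$$
Substituting these bounds into (24) proves the lemma. ∎
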